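# Exploiting Feedback Delays in Multi-Agent Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that feedback delays can make gradient-based learning converge in games where it otherwise fails. Fix the number of players, slowly vanishing step sizes $\alpha^t$ (such as $t^{-p}$ with $0<p<1$), and a delay budget $D^t$ with $\alpha^tD^t\to\infty$. We construct one random process of asynchronous delays within this budget, independent of the game and of the play, under which the actual sequence of play converges almost surely to a Nash equilibrium. This holds in every smooth game whose payoffs are strongly concave in each player's own action and whose equilibria are regular. It applies to projected gradient ascent on polytopes, and to online mirror descent with smooth regularizers when the payoff gradients point inward at the boundary. The algorithms are not modified, and no monotonicity, variational stability or potential is assumed. With square-summable steps, the gradients may carry zero-mean noise of bounded variance. The budget is sharp: if $\alpha^tD^t$ is bounded, there is such a game and an initial point from which no delays within the budget give convergence. The result is asymptotic and gives no rate.

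## 1 Introduction

In online learning, a player repeatedly chooses an action, learns something about the resulting payoff, and adjusts. The standard way of adjusting is to follow the payoff gradient, either directly or through a mirror map, as in online mirror descent (OMD). When several players do this in a game, each one changes the payoffs of the others, and their joint play may or may not settle at a Nash equilibrium.

It does settle when the game has suitable global structure, such as strict monotonicity [15] or variational stability [12]. Zhou, Mertikopoulos, Bambos, Glynn and Tomlin [19] showed that, in $\lambda$-variationally stable games, OMD keeps this property under bounded synchronous feedback delays, and that a variant keeps it under unbounded asynchronous ones. Without such structure, gradient play can cycle forever, even with instant feedback [11].

Delays are usually treated as a further obstacle. However, they also determine which gradients are combined, and when. This suggests the following question: *can the timing of feedback alone, chosen with no knowledge of the game, make gradient play converge to a Nash equilibrium in games that have no stability structure?*

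**Related Work.** We use the delay model of Quanrud and Khashabi [14], as extended to games in [19]. Later work covers bandit feedback in monotone games [9], zero-sum and bilinear games [1, 4, 6], and coarse correlated equilibria [3]. These papers aim to retain guarantees that already hold without delays.

For general games, Hart and Mas-Colell [8] ruled out a broad class of stationary uncoupled dynamics. Toonsi and Shamma [17] showed that higher-order gradient dynamics can locally stabilize an isolated completely mixed equilibrium, but that no single dynamic in their class works for all games. Regret testing [5, 7] does reach equilibrium in generic finite games, by searching at random and pausing when a test is passed. We borrow the idea of random search, but our players run no test. Zhang et al. [18] steer learners to equilibrium through a mediator who makes payments.

Three other ideas are related to our proof. Shugart and Altschuler [16] use negative step sizes to make gradient descent-ascent converge in convex-concave problems. Designing iterations by polynomial approximation on the spectrum is classical, and is applied to games in [2]. In control, Pyragas [13] stabilizes unstable orbits with a delayed term tuned to the system.

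**Our Contributions.** We answer the question affirmatively for smooth games that are strongly concave in each player's own action and have only regular equilibria. The action sets must be polytopes (for projected gradient ascent), or the gradients must point inward (for OMD). Nothing else is assumed about how the players interact.

Our main result (Theorem 4.2) gives a single delay process under which play converges almost surely in all of these games, from every initial point. Every gradient is delivered exactly once, and the players need no timestamps. The delays can be sublinear: for $\alpha^t\approx t^{-1/2}$, delays of order $\sqrt t\,\log\log t$ suffice. We deduce that one deterministic delay sequence works for almost every polynomial game of this kind on cubes (Corollary 4.3). We also show that delays of order $1/\alpha^t$ do not suffice, even if they are tailored to the game (Theorem 5.1).

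The main tool is that asynchronous delays can reverse a gradient. A player who receives a large batch overshoots their best response. The gradients generated on the way back have a positive combination that approximates *minus* the original gradient, with coefficients that do not depend on the payoff. Delays can therefore imitate Newton's method and make every regular equilibrium attracting.

## 2 Problem Setup

### 2.1 Games with Continuous Action Sets

There are $N\ge2$ players. Player $i$ has a compact convex action set $\mathcal X_i\subset\mathbb R^{n_i}$ with nonempty interior, and a payoff $u_i$ on $\mathcal X=\prod_i\mathcal X_i$. We write $v_i=\nabla_{x_i}u_i$ and $v=(v_1,\dots,v_N)$. Norms are Euclidean, $\Pi_S$ is the projection onto $S$, and $\mathrm{NC}(x)$ is the outward normal cone of $\mathcal X$ at $x$.

**Definition 2.1.** The game is *individually concave* if each $u_i$ is $C^3$ near $\mathcal X$ and $\nabla^2_{x_ix_i}u_i$ is negative definite on $\mathcal X$. It is *inward* if $\langle v(x),\nu\rangle<0$ for all $x\in\mathcal X$ and all nonzero $\nu\in\mathrm{NC}(x)$.

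An individually concave game has a Nash equilibrium [15], and its equilibria are the points with $v(x)\in\mathrm{NC}(x)$. In an inward game they are all interior.

**Definition 2.2.** Let $x^*$ be an equilibrium, and suppose that $x^*$ is interior or that $\mathcal X$ is a polytope. Let $T=\prod_iT_i$ be the direction space of the smallest face containing $x^*$. Then $x^*$ is *regular* if $v(x^*)$ lies in the relative interior of $\mathrm{NC}(x^*)$ and $\Pi_T\nabla v(x^*)|_T$ is invertible.

At an interior equilibrium, this says only that the Jacobian of $v$ is invertible. The equilibrium may be unstable under gradient play.

### 2.2 Learning in Games under Delays

The gradient of round $s$ reaches player $i$ in round $s+d_i^s-1$, where $d_i^s\ge1$. Let $\mathcal G_i^t=\{s:s+d_i^s-1=t\}$, and let $\hat v_i^s=v_i(x^s)+\xi_i^s$ be the reported gradient.

**Algorithm 1 (OMD under delays, as in [19]).** Each player has a continuous, strongly convex regularizer $h_i$ on $\mathcal X_i$ and sets
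$$x_i^t=C_i(y_i^t):=\arg\max_{x_i\in\mathcal X_i}\{\langle y_i^t,x_i\rangle-h_i(x_i)\},\qquad y_i^{t+1}=y_i^t+\alpha^t\sum_{s\in\mathcal G_i^t}\hat v_i^s .$$

**Algorithm 2 (projected gradient ascent under delays).** Each player sets
$$x_i^{t+1}=\Pi_{\mathcal X_i}\Big(x_i^t+\alpha^t\sum_{s\in\mathcal G_i^t}\hat v_i^s\Big).$$

A delay process is *oblivious* if it is generated by fresh coin tosses, without looking at the game, the actions or the gradients. It *respects the budget* $(D^t)$, a sequence of positive integers, if $d_i^t\le D^t$ for all $i$ and $t$.

**Assumption 1.** The steps $\alpha^t>0$ are non-increasing, $\alpha^t\to0$, and $1/\alpha^{t+1}-1/\alpha^t\to0$.

This holds for $\alpha^t=(t+1)^{-p}$ with $0<p<1$. It implies that, for each fixed $M$,
$$\alpha^{t'}/\alpha^t\to1\quad\text{as }t\to\infty,\text{ uniformly over }t\le t'\le t+M/\alpha^t.\tag{2.1}$$

**Assumption 2.** The game is individually concave, all its equilibria are regular, and one of the following holds:

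- **(A)** the players use Algorithm 1, each $h_i$ is $C^3$ on the interior of $\mathcal X_i$, and the game is inward;
- **(B)** the players use Algorithm 2 and each $\mathcal X_i$ is a polytope.

**Assumption 3.** Either $\xi\equiv0$, or $\sum_t(\alpha^t)^2<\infty$ and, conditionally on the earlier noise and the coin tosses made so far, $\xi_i^t$ has mean zero and second moment at most some constant $\sigma^2$.

## 3 Release Programs: A Key Device

In this section we describe what delays can do over a finite stretch of time.

### 3.1 Regular Systems

Both algorithms update a state $z$ in a closed convex set $S=\prod_iS_i\subset\mathbb R^n$ using a field $V$. In case (A), $z=y$, $S=\mathbb R^n$ and $V=v\circ C$. In case (B), $z=x$, $S=\mathcal X$ and $V=v$. Put
$$r(z)=\|\Pi_S(z+V(z))-z\|,\qquad Z=\{z\in S:r(z)=0\}.$$
The action played at a state in $Z$ is a Nash equilibrium.

For an integer $m\ge2$, let
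$$\Sigma_m=\{\zeta\in\mathbb C:\ 1/m\le|\zeta|\le m,\ \text{and either }\operatorname{Im}\zeta=0\text{ or }|\operatorname{Im}\zeta|\ge1/m\}.$$
This is a union of four disjoint compact convex sets, and $\Sigma_m$ increases to $\mathbb C\setminus\{0\}$.

Let $\mathcal A_m$ be the set of real $N\times N$ block matrices $A$ of total size at most $m$ such that $\|A\|\le m$, the spectrum of $A$ lies in $\Sigma_m$, and the spectrum of each diagonal block $A_{ii}$ lies in $[-m,-1/m]$. Blocks of size zero are allowed. The set $\mathcal A_m$ is compact.

**Definition 3.1.** The system $(S,V)$ is *$m$-regular* if the following hold.

- **(R1)** $n\le m$, and $V$ is bounded by $m$ and $m$-Lipschitz.
- **(R2)** Either $\|z\|\le m$ on $S$, or $S=\mathbb R^n$ and $\langle V(z),z\rangle\le-\|z\|/m$ whenever $\|z\|\ge m$.
- **(R3)** $\operatorname{dist}(z,Z)\le m\,r(z)$ whenever $r(z)<1/m$.
- **(R4)** For each $z^*\in Z$ there are a subspace $T=\prod_iT_i$ and a matrix $A\in\mathcal A_m$ acting on $T$ such that the set $U=\{z\in z^*+T:\|z-z^*\|\le1/m\}$ lies in $S$, and:
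  - $\Pi_S(z+V(z))\in z^*+T$ for all $z\in S$ with $\|z-z^*\|\le1/m$;
  - $\|\Pi_TV(z)-A(z-z^*)\|\le m\|z-z^*\|^2$ for all $z\in U$;
  - for all $z\in U$, the vector $V(z)-\Pi_TV(z)$ is normal to $S$ at every point of $U$.

**Lemma 3.2.** *Under Assumption 2, the system is $m$-regular for all sufficiently large $m$.*

The proof is in the supplement.

### 3.2 Programs and Their Implementation

**Definition 3.3.** A *program* $P$ of length $\ell$ is an array of weights $w_i^{kj}\ge0$, for $0\le j\le k<\ell$. From $z^0\in S$ it generates the states
$$z_i^{k+1}=\Pi_{S_i}\Big(z_i^k+\sum_{j\le k}w_i^{kj}V_i(z^j)\Big),\tag{3.1}$$
and its output is $P(z^0)=z^\ell$. Player $i$'s *load* on state $j$ is $\sum_{k\ge j}w_i^{kj}$. The program is *balanced* if the loads do not depend on $i$, and *synchronous* if the weights do not depend on $i$.

Synchronous programs are balanced, and so are concatenations of balanced programs. A program started in $Z$ does not move.

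We will also use the following *stability estimates*, which follow from (R1) by induction on $k$. The displacement $\|z^k-z^0\|$ is bounded, and $z^k$ is Lipschitz in $z^0$, in the weights, and in any errors added inside the projections in (3.1). The constants depend only on $N$, $m$, the length and a bound on the weights.

All players spend the same number of rounds at each state, so they all generate the same number of gradients there. This is why we require balance.

**Lemma 3.4.** *Let Assumption 1 hold and let $P$ be balanced. There is a constant $K$ with the following property. For each round $t$ at whose start no feedback is pending, there is a delivery schedule, depending only on $P$, $t$ and the step sizes, that lasts at most $K/\alpha^t$ rounds and leaves no feedback pending. With exact gradients, the states visited are those of a program of the same length, whose weights tend to those of $P$ as $t\to\infty$.*

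*Proof:* Write $\alpha=\alpha^t$, and let $\mu^j$ be the common load on state $j$. Use $\ell$ consecutive slots, with $\lfloor\mu^j/\alpha\rfloor+1$ rounds in slot $j$. Feedback is delivered only in the last round of a slot, so the state is constant within each slot.

At the end of slot $k<\ell-1$, give player $i$ exactly $\lfloor w_i^{kj}/\alpha\rfloor$ undelivered gradients from each slot $j\le k$. Balance ensures that there are enough. At the end of the last slot, deliver all that remain. Each count differs from $w_i^{kj}/\alpha$ by at most $\ell$. The claim follows from $\alpha\to0$ and (2.1). ∎

## 4 Convergence under Oblivious Delays

### 4.1 Delays Can Imitate Newton's Method

**Lemma 4.1.** *For every $m\ge2$ and $\eta>0$ there is a balanced program $P$ such that $\|P(z)\|\le\eta\|z\|$ for all $z$, in every linear system $S=\mathbb R^n$, $V(z)=Az$ with $A\in\mathcal A_m$.*

*Proof:* All coefficients below may depend on the player, but not on $A$ or on the initial state.

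*Step 1: reversing a gradient.* Fix a player $i$ and a state $z$, and give the other players weight zero. Put
$$g=(Az)_i,\qquad B=-A_{ii},\qquad W=I-B/m.$$
Displacing player $i$ by $\Delta$ changes their gradient to $g-B\Delta$.

Take one step with weight $2m$ on the current gradient, and then $K$ steps with weight $1/m$ on the current gradient. After $k$ of the small steps, the gradient is
$$g_k=W^k(I-2mB)g.$$
Let $\theta=2m^2/(2m^2-1)$. Then
$$2mB-I=(2m^2-1)(I-\theta W),\qquad B=m(I-W).$$
The spectrum of $W$ lies in $[0,1-m^{-2}]$, so $\theta W$ has spectral radius at most $(2m^2-2)/(2m^2-1)<1$. Expanding both inverses as geometric series gives
$$-g=\sum_{k\ge0}c_kg_k,\qquad -B^{-1}g=\sum_{k\ge0}c_k'g_k,\tag{4.1}$$
where
$$c_k=\frac{\theta^k}{2m^2-1}>0,\qquad c_k'=\frac1m\sum_{j\le k}c_j>0.$$
Since $\mathcal A_m$ is compact, the series converge uniformly for $A\in\mathcal A_m$ and $\|z\|\le1$.

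The displacement so far is $B^{-1}(g-g_K)$. Add one last step, $\sum_{k<K}c_k'g_k$, and call the whole sequence a *detour*. By (4.1), as $K\to\infty$ the detour ends arbitrarily close to $z$, and the nonnegative combination $\sum_{k<K}c_kg_k$ is arbitrarily close to $-g$.

Now consider a fixed *signed* program, in which negative weights are allowed. Before each of its steps, let the players make detours one after another. Replace each negative multiple of a gradient by the corresponding positive multiple of $\sum_{k<K}c_kg_k$. This gives an ordinary program whose output tends to that of the signed program as $K\to\infty$. The same substitution approximates any fixed signed combination of the signed program's gradients by a nonnegative one. All errors are $o(1)\|z^0\|$, uniformly on $\mathcal A_m$.

*Step 2: inverting $A$.* A small closed neighborhood of $\Sigma_m$ avoids $0$ and has connected complement. By Runge's theorem, $1/\zeta$ is a uniform limit of polynomials there. By symmetry, their coefficients can be taken real. By Cauchy's formula and compactness, we can therefore choose a real polynomial $q$ with $q(A)$ as close as we wish to $A^{-1}$, uniformly on $\mathcal A_m$.

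Unit steps on the current gradient produce the gradients $A(I+A)^jz^0$. Their signed combinations include $Ap(A)z^0$ for any fixed polynomial $p$. So, after enough unit steps, one signed step reaches $z^0-Aq(A)z^0$, and $-Aq(A)^2z^0$ is a signed combination of earlier gradients.

By Step 1, there are a program $E$ and a nonnegative combination $a$ of its gradients such that
$$\|E(z^0)\|\le\tfrac12\|z^0\|,\qquad\|z^0+Aa\|\le\tfrac\eta2\|z^0\|.\tag{4.2}$$

*Step 3: balancing the loads.* The program $E$ need not be balanced, since a player ignores the gradients generated during the detours of the others. We cancel these gradients instead.

Let $\mu-1$ bound the loads of $E$. Run $E$ a total of $\kappa$ times, obtaining states $z^0,\dots,z^L$ with $L=O(\kappa)$ and $\|z^L\|\le2^{-\kappa}\|z^0\|$. Each difference $z^L-z^j$ is a sum of steps already taken. Hence
$$b=a+\mu\sum_{j<L}(z^L-z^j)$$
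is a nonnegative combination of the gradients at $z^0,\dots,z^{L-1}$, with coefficients $O(\kappa)$.

Step to $z^{L+1}=z^L+b/\kappa^2$. For large $\kappa$, all loads are still at most $\mu$. In one final step, raise every player's load on each of $z^0,\dots,z^{L-1}$ to $\mu$, leave the load on $z^L$ at zero, and put weight $\kappa^2$ on the gradient at $z^{L+1}$. The resulting program is balanced, and its output is
$$z^0+\mu\sum_{j<L}Az^j+\kappa^2Az^{L+1}=(z^0+Aa)+(\kappa^2+\mu L)Az^L.$$
By (4.2), its norm is at most $\big(\eta/2+m(\kappa^2+\mu L)2^{-\kappa}\big)\|z^0\|$. This is at most $\eta\|z^0\|$ for large $\kappa$. ∎

*Remark* 4.1. The lemma needs both asynchrony and curvature in a player's own action. A synchronous program cannot shrink an eigenvector with a positive eigenvalue. For $V(z_1,z_2)=(z_2,z_1)$, whose diagonal blocks vanish, no program shrinks $(1,1)$.

### 4.2 Convergence to Nash Equilibrium

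**Theorem 4.2.** *Fix $N$, step sizes satisfying Assumption 1, and a budget with $\alpha^tD^t\to\infty$. There is an oblivious delay process, respecting the budget and depending only on these data, with the following property. Whenever Assumptions 2 and 3 hold, and for every initial point, the sequence of play $x^t$ converges almost surely to a Nash equilibrium.*

*Remark* 4.2. The proof has four steps, each proved in the supplement. In the first three, the programs and constants are the same for all $m$-regular systems.

1. **Trapping.** There are a balanced program $F_m$ and $\rho_m\in(0,1/m]$ such that, if $z^*\in Z$ and $\|z-z^*\|\le\rho_m$, then $\|F_m(z)-z^*\|\le\frac12\|z-z^*\|$ and all intermediate states lie within $1/m$ of $z^*$.

2. **Searching.** There is a finite set $\mathcal P_m$ of synchronous programs such that, for each $z\in S$ with $\|z\|\le2m+1$, some $P\in\mathcal P_m$ satisfies $\operatorname{dist}(P(z),Z)\le\rho_m$.

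3. **Returning.** For each $R\ge2m$ there is a synchronous program $H_R$ with $\|H_R(z)\|\le2m+(\|z\|-R)_+$. Its states are $\exp(K_m\log^2R)$-Lipschitz in $z$, for some constant $K_m$.

4. **Assembling.** A *trial* consists of a random program from $\mathcal P_m$, many copies of $F_m$, and a return program. The delays implement one trial after another while $m$ increases slowly. Almost surely, some search ends near an equilibrium. The trap then brings the state so close to it that no later search can dislodge it.

The process never needs to detect a successful search. Near an equilibrium, the gradients that a search rearranges barely move the state.

The randomness can be removed if we give up a null set of games and initial points.

**Corollary 4.3.** *For $N$, step sizes and a budget as in Theorem 4.2, there is one deterministic array of delays within the budget under which Algorithm 2, with exact gradients, converges from almost every initial point:*

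1. *to a Nash equilibrium, in Lebesgue-almost every individually concave polynomial game on a product of unit cubes, for all dimensions and degrees;*
2. *to an $\varepsilon$-Nash equilibrium, in almost every finite game and for every rational $\varepsilon>0$, if each player subtracts $\varepsilon\|x_i\|^2$ from their expected payoff.*

## 5 The Delay Budget Is Sharp

The product $\alpha^tD^t$ measures the total step size that can be withheld from a player. The delay assumptions in [19] make the step size accumulated over a delay tend to zero. Theorem 4.2 lets it tend to infinity, however slowly. No finite bound is enough.

**Theorem 5.1.** *Let Assumption 1 hold and suppose that $\alpha^tD^t\le M$ for all $t$. There are an $N$-player game and an initial point with the following properties. The game satisfies Assumption 2 in both cases, with Euclidean regularizers in case (A). With exact gradients and any delays within the budget, play under either algorithm stays bounded away from the unique equilibrium.*

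*Proof:* It suffices to treat $N=2$, since further players can be given the payoff $-x_i^2$ on $[-1,1]$. Let $\mathcal X_1=\mathcal X_2=[-3,3]^2\subset\mathbb C$ and $\beta=3+4\mathrm i$. For small $\varepsilon>0$, put
$$u_i(x)=\varepsilon\Big(\langle\beta x_{3-i},x_i\rangle-\tfrac12|x_i|^2-\tfrac14|x_i|^4\Big).$$
Then $v=\varepsilon f$, where $f_i(x)=\beta x_{3-i}-(1+|x_i|^2)x_i$.

The game is individually concave. On each facet, the outward component of $f$ is at most $15\sqrt2-30<0$, so the game is inward. A nonzero solution of $f=0$ would give $\beta^2=(1+|x_1|^2)(1+|x_2|^2)$, which is impossible because $\beta^2$ is not real. Thus $0$ is the only equilibrium. It is regular because $\beta^2\ne1$.

Consider the compact set
$$\Omega=\{x:\langle x_1,x_2\rangle\ge1,\ |x_1|\le5/2,\ |x_2|\le5/2\}.$$
Where $\langle x_1,x_2\rangle=1$, the derivative of $\langle x_1,x_2\rangle$ along $f$ is $2(|x_1|^2+|x_2|^2)-2\ge2$. Where $|x_i|=5/2$, we have $\langle f_i,x_i\rangle\le\frac{25}4(5-\frac{29}4)<0$. By compactness, there is $\eta>0$ such that
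$$x+\gamma(f(x)+e)\in\Omega\quad\text{whenever }x\in\Omega,\ 0\le\gamma\le\eta,\ \|e\|\le\eta.\tag{5.1}$$

Start at the interior point $x^0=(2,2)$ of $\Omega$. As in perturbed iterate analysis [10], credit each gradient when it is generated:
$$\tilde x_i^t=x_i^0+\varepsilon\sum_{s<t}a_i^sf_i(x^s),\qquad a_i^s=\alpha^{s+d_i^s-1}.$$
At time $t$, each player has at most $M/\alpha^t$ pending gradients, each with $a_i^s\le\alpha^t$. So, until a projection is active, $\|x^t-\tilde x^t\|=O(\varepsilon M)$.

By (2.1), $a_i^s/\alpha^s\to1$ uniformly over delays within the budget. Hence there is $t_0$, independent of the delays and of $\varepsilon$, such that for small $\varepsilon$ and $t\ge t_0$,
$$\tilde x^{t+1}=\tilde x^t+\varepsilon\alpha^t\big(f(\tilde x^t)+e^t\big),\qquad\|e^t\|\le\eta.$$
Take $\varepsilon$ so small that, in addition, $\varepsilon\alpha^0\le\eta$, $\tilde x^t\in\Omega$ for $t\le t_0$, and the bound on $\|x^t-\tilde x^t\|$ is below $1/2$. By induction using (5.1), $\tilde x^t$ stays in $\Omega$ and no projection is ever active. Therefore $\|x^t\|\ge\sqrt2-1/2$ for all $t$. ∎

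In particular, undelayed play fails to converge in this game, while it converges under the delays of Theorem 4.2.

## 6 Conclusion

In the smooth, individually concave, regular games of Assumption 2, one game-independent delay process makes unmodified gradient play converge to a Nash equilibrium. The budget it needs is optimal up to a factor that tends to infinity arbitrarily slowly.

The process is designed and is correlated across players, so the theorem says nothing about delays that arise naturally. Its search is exhaustive, and we claim no convergence rate, no control over which equilibrium is reached, and no regret bound against adversarial opponents. It would be interesting to know which classes of games admit efficient delay schedules.

# Supplementary Material

## A Proof of Lemma 3.2

**Case (A).** The map $C$ is Lipschitz by strong convexity, which gives (R1).

Suppose that $\|z_k\|\to\infty$, $z_k/\|z_k\|\to\nu$ and $C(z_k)\to x$. The regularizers are bounded, so $x$ maximizes $\langle\nu,\cdot\rangle$ on $\mathcal X$. Inwardness then gives $\langle v(x),\nu\rangle<0$. By compactness, (R2) follows.

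The set $Z$ consists of the points $z^*=(\nabla h_i(x_i^*))_i$, where $x^*$ is an equilibrium. Near such a point, $C_i=(\nabla h_i)^{-1}$ is $C^2$, and $V$ has derivative
$$A=\nabla v(x^*)\operatorname{diag}\big(\nabla^2h_i(x_i^*)^{-1}\big).$$
This matrix is invertible. Each diagonal block is the product of a symmetric negative definite matrix and a symmetric positive definite one, so its spectrum is real and negative. Thus (R4) holds at $z^*$ for large $m$, with $T=\mathbb R^n$. Also, $r(z)\ge c\|z-z^*\|$ near $z^*$ for some $c>0$.

**Case (B).** Conditions (R1) and (R2) are immediate. Fix an equilibrium $x^*$ and let $T$ be as in Definition 2.2.

The normal cone is constant on the relative interior of the smallest face containing $x^*$. It is full-dimensional in $T^\perp$, and $v(x^*)$ lies in its relative interior. So, for $z$ near $x^*$, it contains both $\Pi_{T^\perp}v(z)$ and $\Pi_{T^\perp}(z-x^*+v(z))$. Hence
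$$\Pi_{\mathcal X}(z+v(z))=x^*+\Pi_T(z-x^*+v(z)).$$
The matrix $A=\Pi_T\nabla v(x^*)|_T$ is invertible and has symmetric negative definite diagonal blocks. This gives (R4) at $x^*$ for large $m$.

Near $x^*$, the residual $r(z)$ is the norm of $\Pi_Tv(z)-\Pi_{T^\perp}(z-x^*)$. This map has an invertible derivative at $x^*$, so again $r(z)\ge c\|z-x^*\|$ nearby.

**Both cases.** The set $Z$ is compact and its points are isolated, so it is finite. By compactness and (R2), $r$ is bounded away from zero outside any neighborhood of $Z$. Together with the local bounds, this gives (R3). ∎

## B Proof of Theorem 4.2

We prove the four steps of Remark 4.2 in order.

**1. Trapping.** Let $F_m$ be one synchronous step of weight $1$, followed by the program of Lemma 4.1 with $\eta=1/(4(1+m))$.

By (R4), the first step lands in $z^*+T$, within $(1+m)\|z-z^*\|$ of $z^*$. In each later step, split every gradient into its components in $T$ and $T^\perp$. The components in $T$ are $O(\|z-z^*\|)$, so adding them keeps the state in $U$ if $\rho_m$ is small. The other components sum to a normal vector, because the weights are nonnegative and the normal cone is a product over the players. The projection removes that vector.

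By induction, the program therefore acts on $U$ as the unconstrained program for the field $\Pi_TV$. This field differs from its linearization by a quadratic error, so
$$\|F_m(z)-z^*\|\le\tfrac14\|z-z^*\|+O(\|z-z^*\|^2).$$
All constants are uniform over $m$-regular systems. A small enough $\rho_m$ gives the claim.

**2. Searching.** Let $\varepsilon=\rho_m/(4m)$. We first construct a program that depends on the system and on $z^0=z$. Given $z^0,\dots,z^k$, put
$$Q_k=\operatorname{conv}\{V(z^0),\dots,V(z^k)\},\qquad R_k=\frac{m+\|z^k\|}{\varepsilon},\qquad\phi_k(q)=\Pi_S(z^k+R_kq).$$
For every $q\in Q_k$, one synchronous step reaches $\phi_k(q)$.

If some $q\in Q_k$ has $\operatorname{dist}(V(\phi_k(q)),Q_k)>\varepsilon$, set $z^{k+1}=\phi_k(q)$ and continue. The vectors $V(z^k)$ are $\varepsilon$-separated and bounded by $m$, so this can happen at most $(1+2m/\varepsilon)^m$ times.

When there is no such $q$, Brouwer's theorem gives $q\in Q_k$ with $q=\Pi_{Q_k}V(\phi_k(q))$. End the program at $z'=\phi_k(q)$. Then $\|V(z')-q\|\le\varepsilon$.

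We claim that $\|z'\|\le m$. This needs proof only when $S=\mathbb R^n$. In that case $q=(z'-z^k)/R_k$, so $\langle V(z'),z'\rangle\ge-2\varepsilon\|z'\|$. Since $2\varepsilon<1/m$, the claim follows from (R2).

The vector $\nu=q+(z^k-z')/R_k$ is normal to $S$ at $z'$, and $\|V(z')-\nu\|\le2\varepsilon$. Therefore
$$r(z')=\|\Pi_S(z'+V(z'))-\Pi_S(z'+\nu)\|\le2\varepsilon.$$
By (R3), $\operatorname{dist}(z',Z)\le\rho_m/2$.

Since $\|z^0\|\le2m+1$ and $\|z^{k+1}\|\le\|z^k\|+mR_k$, the length and weights of this program are bounded in terms of $m$ and $\rho_m$. Let $\mathcal P_m$ consist of all synchronous programs within these bounds whose weights lie on a fine finite grid. By the stability estimates, the grid can be chosen so that rounding moves the output by at most $\rho_m/2$.

**3. Returning.** Let $c=1/(4m^4)$. For $R\ge2m$, consider a synchronous step with weight $\gamma=R/(2m^3)$ on the current gradient. Suppose first that $S=\mathbb R^n$.

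If $\|z\|\ge R/2$, then (R1) and (R2) give
$$\|z+\gamma V(z)\|^2\le\|z\|^2-\frac{2\gamma\|z\|}m+\gamma^2m^2\le\|z\|^2-\frac{\gamma\|z\|}m\le(\|z\|-cR)^2.$$
If $\|z\|\le R/2$, then $\|z+\gamma V(z)\|\le5R/8\le(1-c)R$. In both cases,
$$\big(\|z+\gamma V(z)\|-(1-c)R\big)_+\le(\|z\|-R)_+.$$

Let $H_R$ apply this step for the radii $R,(1-c)R,(1-c)^2R,\dots$, as long as they are at least $2m$. The norm bound follows by iteration. It is trivial when $S$ is bounded. There are $O(\log R)$ steps and each is $(1+R)$-Lipschitz, which gives the Lipschitz bound.

**4. Assembling.**

*Trials.* Let $\Lambda_m\ge1$ be a Lipschitz constant, with respect to the initial state, for all states of all programs in $\mathcal P_m$. Put
$$\tau_m=\rho_m/\Lambda_m,\qquad\delta_m=\tfrac12\min\{\tau_m,\tau_{m+1}\}.$$
A *level-$m$ trial* $\mathcal T$ is a program $P\in\mathcal P_m$, followed by $k$ copies of $F_m$, followed by $H_R$.

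Here $R=2m+2+\Delta$, where $\Delta=O(k)$ bounds the total displacement caused by $P$ and the $k$ copies of $F_m$. We choose $k$ so large that
$$2^{-k}\exp(K_m\log^2R)\le\delta_m.$$
Every trial is balanced. By Steps 1 and 3, it has the following properties in every $m$-regular system.

- **(T1)** $\|\mathcal T(z)\|\le\max\{2m,\|z\|-2\}$.
- **(T2)** If $z^*\in Z$ and $\|P(z)-z^*\|\le\rho_m$, then $\|\mathcal T(z)-z^*\|\le\delta_m$.
- **(T3)** If $z^*\in Z$ and $\|z-z^*\|\le\tau_m$, then the hypothesis of (T2) holds for every $P\in\mathcal P_m$, and all states of the trial lie within $1/m$ of $z^*$.

*The delay process.* When Lemma 3.4 implements a trial, the actual states follow (3.1) with perturbed weights and with the added errors
$$e_i^t=\alpha^t\sum_{s\in\mathcal G_i^t}\xi_i^s.$$
Call the implementation *accurate* if every state is within $\delta_m$ of the corresponding state of the exact trial from the same starting point. By the stability estimates, there is $\omega_m>0$ such that it is accurate in every $m$-regular system whenever all weight perturbations and all $\|e_i^t\|$ are at most $\omega_m$.

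There are finitely many level-$m$ trials. So we can choose times $t_2<t_3<\cdots$ such that:

- every level-$m$ trial started at or after $t_m$ has weight perturbations at most $\omega_m$;
- every such trial respects the budget;
- if the steps are square-summable, $\sum_{s\ge t_m}(\alpha^s)^2\le2^{-m}\omega_m^2$.

The second requirement can be met because a gradient from round $s$, in a trial started at $t\le s$, has delay at most $K/\alpha^t\le K/\alpha^s$, while $\alpha^sD^s\to\infty$.

Use no delays before $t_2$, and then start at level $2$. At level $m$, implement trials one after another, each time drawing $P$ afresh and uniformly from $\mathcal P_m$. Pass to level $m+1$ once at least $|\mathcal P_m|$ trials are complete and time $t_{m+1}$ has been reached. This process is oblivious and respects the budget.

*Convergence.* Fix a game, an algorithm and noise satisfying Assumptions 2 and 3, and an initial point. By Lemma 3.2, the system is $m$-regular for all $m\ge m_0$, for some $m_0$.

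With exact gradients, all trials at levels $m\ge m_0$ are accurate. With noise, the sets $\mathcal G_i^t$ within a trial are determined when the trial starts. Martingale differences are orthogonal, and $\alpha^t\le\alpha^s$ for $s\in\mathcal G_i^t$, so
$$\mathbb E\sum_{t\text{ in level }m}\ \sum_i\|e_i^t\|^2\le N\sigma^2\sum_{s\ge t_m}(\alpha^s)^2\le N\sigma^22^{-m}\omega_m^2.$$
By Markov's inequality and the Borel–Cantelli lemma, almost surely all but finitely many trials are accurate.

By (T1), an accurate trial at level $m\ge m_0$ takes a state $z$ to one of norm at most $\max\{2m+1,\|z\|-1\}$. Hence, almost surely, every sufficiently late trial starts at a state of norm at most $2m+1$, where $m$ is its level.

Call a trial *successful* if its search program satisfies $\operatorname{dist}(P(z),Z)\le\rho_m$ at the starting state $z$. By Step 2, every sufficiently late trial is successful with conditional probability at least $1/|\mathcal P_m|$. Each level has at least $|\mathcal P_m|$ trials, so these probabilities have infinite sum. By Lévy's conditional Borel–Cantelli lemma, almost surely infinitely many trials are successful.

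Take a successful trial at a level $m\ge m_0$ that comes after the last inaccurate one. By (T2), it ends within $2\delta_m=\min\{\tau_m,\tau_{m+1}\}$ of some $z^*\in Z$. So (T3) applies to the next trial, whether its level is $m$ or $m+1$, with the same $z^*$. By induction, it applies to all later trials.

Thus, throughout every later trial of level $m'$, the actual state is within $1/m'+\delta_{m'}\le2/m'$ of $z^*$. The state converges to $z^*$, and $x^t$ converges to the corresponding Nash equilibrium. ∎

## C Proof of Corollary 4.3

Fix an individually concave game on polytopes, and add $\langle c_i,x_i\rangle$ to each payoff. We show that all equilibria are regular for almost every $c$.

Consider a face with direction space $T$. An equilibrium in its relative interior solves $\Pi_Tv(x)=-\Pi_Tc$. By Sard's theorem, for almost every $\Pi_Tc$ the derivative $\Pi_T\nabla v(x)|_T$ is invertible at every solution, so there are at most countably many solutions. For almost every $\Pi_{T^\perp}c$, none of the corresponding vectors $v(x)+c$ lies on the relative boundary of the normal cone. There are finitely many faces, so the claim follows.

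The corollary concerns countably many finite-dimensional families of games, with simplices viewed inside their affine hulls. Each family is closed under adding these linear terms, so almost all of its members satisfy Assumption 2(B).

Convergence to an equilibrium is a Borel event in the delays, the payoff coefficients and the initial point. By Theorem 4.2 and Fubini's theorem, almost every realization of the delay process gives convergence for almost every game and initial point, in all these families at once. Fix one such realization.

Finally, $0\le\varepsilon\|x_i\|^2\le\varepsilon$ on a simplex, so an equilibrium of a penalized finite game is an $\varepsilon$-Nash equilibrium of the original game. ∎
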